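\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Or}{\mathcal{O}_\alpha}
\DeclareMathOperator{\diam}{diam}

\title{Online Non-Convex Learning:\\ A Lazy Perturbed Leader is Optimal in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variant of Follow the Perturbed Leader (FTPL) for non-convex Lipschitz losses that attains the minimax regret, up to a universal constant, on every bounded subset of every $d$-dimensional normed space, for all horizons $T\ge d$. Against an oblivious adversary it calls an offline optimization oracle only $O(\sqrt{dT}\log T)$ times in expectation. Earlier FTPL guarantees for these losses use $T$ calls, and their regret bounds exceed the minimax value by a factor of $\sqrt d$ in the $\ell_\infty$ geometry. Our perturbation is non-linear. We prove that our number of calls is optimal up to logarithmic factors, and that an oracle restricted to linear perturbations must be called $\Omega(T/\log T)$ times.
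\end{abstract}

\section{Introduction}

An online learner that faces non-convex losses has to solve problems at least as hard as global optimization. To separate the cost of learning from the cost of optimizing, one supplies the learner with an offline optimization oracle. This model suits robust training and non-convex games, where a heuristic for the offline problem is available but expensive. Two quantities then matter: the regret, and the number of oracle calls.

Agarwal, Gonen and Hazan~\cite{AGH} showed that FTPL with a random linear perturbation has average regret $\mathrm{poly}(d)\,T^{-1/3}$ for Lipschitz losses. Suggala and Netrapalli~\cite{SN} improved this to $O(d^{3/2}T^{-1/2})$ for $\ell_1$-Lipschitz losses on a domain of bounded $\ell_\infty$ diameter. The sharpest analysis we know appears in the revised edition of Hazan's book~\cite[Theorem 14.2 and Lemma 14.3]{Hazan}. For $\ell_2$-Lipschitz losses it yields $O(w(\X)T^{-1/2})$, where $w(\X)$ is the Gaussian width of the domain. All three results call the oracle in every round, and each is tied to one norm. On the unit $\ell_p$ ball with $\ell_p$-Lipschitz losses and $p>2$, the best of them gives $d^{1-1/p}T^{-1/2}$, while the minimax regret is of order $d^{1/2}T^{-1/2}$.

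This paper improves both quantities with one algorithm. We use a Gaussian perturbation that is rough at small scales, so that the perturbed objective typically has a sharp minimum. A second oracle call can then certify that the current leader will remain good for many rounds, whatever the next losses are. The resulting regret is minimax optimal for each domain and each norm, and the number of calls drops from $T$ to $O(\sqrt{dT}\log T)$.

\section{Problem Setup and Main Results}\label{sec:setup}

Let $(\X,\rho)$ be a metric space of diameter $0<D<\infty$. An oblivious adversary fixes losses $f_1,\dots,f_T:\X\to\R$, where $T\ge2$ and $|f_t(x)-f_t(y)|\le L\rho(x,y)$. In round $t$ the learner, with access to $f_1,\dots,f_{t-1}$, predicts $x_t\in\X$. As in~\cite{SN}, regret is averaged over rounds:
\[
\Reg=\frac1T\sum_{t=1}^Tf_t(x_t)-\frac1T\inf_{x\in\X}\sum_{t=1}^Tf_t(x).
\]
The letters $c,C$ and the notation $O(\cdot)$ refer to positive universal constants. We write $g$ for a standard Gaussian vector, and $w(A)=\E\sup_{x\in A}\ip gx$ for the Gaussian width of a set $A$.

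\paragraph{Complexity of the Domain.}
We say that $\X$ has \emph{dimension at most $d$}, where $d\ge1$, if every subset of diameter at most $\Delta$ can be partitioned into at most $9^d$ sets of diameter at most $\Delta/2$. By the usual volume argument, this holds for subsets of $\R^d$ under any norm. Under the metric $\|x-y\|^\nu$ with $0<\nu\le1$, such subsets have dimension at most $d\lceil1/\nu\rceil$. H\"older losses are therefore covered as well.

Our bounds involve Talagrand's $\gamma_2$ functional
\[
\gamma=\inf\ \sup_{x\in\X}\sum_{n\ge0}2^{n/2}\diam A_n(x).
\]
The infimum is over successively finer partitions $\mathcal A_n$ of $\X$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $A_n(x)$ is the cell containing $x$. Halving diameters $\lfloor 2^n/(4d)\rfloor$ times to form $\mathcal A_n$ shows that $D\le\gamma\le CD\sqrt d$. When $\rho$ is Euclidean, the majorizing measure theorem gives $c\,w(\X)\le\gamma\le Cw(\X)$~\cite{Tal}.

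\paragraph{Approximate Optimization Oracle.}
Given a bounded function $f:\X\to\R$, the oracle returns a point $\Or(f)$ at which $f$ is at most $\inf f+\alpha$. This is the $(\alpha,\beta)$-approximate oracle of~\cite{SN} with its linear argument $\sigma$ set to zero. That definition allows any input function, but the FTPL algorithm of~\cite{SN} only submits sums of losses plus a linear term. We submit more general objectives. Theorem~\ref{thm:calls}(ii) shows that our guarantees are impossible without doing so.

\paragraph{Lazy FTPL.}
Fix a bounded feature map $\phi$ from $\X$ to a finite-dimensional Euclidean space, and a scale $s>0$. The learner draws $g$ once and works with the objectives
\[
H_t(x)=\sum_{i<t}f_i(x)-s\ip g{\phi(x)}.
\]
To handle the next $n$ rounds, it computes a leader $x$ of $H_t$. In these rounds a point $z$ can gain at most $nL\rho(x,z)$ on $x$. The learner grants every point this advantage and calls the oracle again. If the answer is still close to $x$, it predicts $x$ for all $n$ rounds. Otherwise it splits the interval in two (Algorithm~\ref{alg}). We may assume that $T$ is a power of two, by appending zero losses.

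\begin{algorithm}[t]
\caption{Lazy Follow the Perturbed Leader}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} features $\phi$, scale $s$, resolution $\delta$, Lipschitz constant $L$, oracle $\Or$
\State Draw $g\sim\mathcal N(0,I)$ and run \Call{Play}{$1,T$}
\Procedure{Play}{$t,n$}
\State $x\gets\Or(H_t)$
\State $y\gets\Or\big(H_t-nL\rho(x,\cdot)\big)$
\If{$n=1$ or $\rho(x,y)\le\delta+3\alpha/(nL)$}
\State Predict $x$ in rounds $t,\dots,t+n-1$
\Else
\State Run \Call{Play}{$t,n/2$}, then \Call{Play}{$t+n/2,n/2$} \Comment{a \emph{split}}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}[Non-Convex Lazy FTPL]\label{thm:main}
Let $\X$ have dimension at most $d$. There is a feature map $\phi$, depending only on $(\X,\rho)$, $d$ and $T$, for which Algorithm~\ref{alg} with $s=L\sqrt T$ and $\delta=\gamma/\sqrt T$ satisfies
\[
\E[\Reg]\le O\left(\frac{L\gamma}{\sqrt T}+\alpha\min\left\{1,\frac{\sqrt d\log T}{\sqrt T}\right\}\right).
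\]
It makes $O(\sqrt{dT}\log T)$ oracle calls in expectation, and never more than $4T$.
\end{theorem}

The feature map in Theorem~\ref{thm:main} may have very many coordinates. In the standard geometries a short explicit map suffices.

\begin{theorem}[Fourier Features]\label{thm:explicit}
Let $\X\subseteq\R^d$, and suppose that either
\begin{itemize}
\item[(a)] $\rho$ is the $\ell_2$ distance and $\Gamma$ is a known upper bound on $w(\X)$, or
\item[(b)] $\rho$ is the $\ell_p$ distance, $1\le p\le\infty$, and $\Gamma=D\sqrt d$.
\end{itemize}
Then Theorem~\ref{thm:main} holds, with $\Gamma$ in place of $\gamma$, for a random feature map with $O(d\log^2(dT))$ coordinates that can be sampled and evaluated in $\mathrm{poly}(d,\log T)$ real operations. In case (a) the perturbation is a linear function plus a sum of sinusoids.
\end{theorem}

The next two results show that the regret is optimal and that the number of calls is nearly so.

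\begin{theorem}[Lower Bound on Regret]\label{thm:regret}
Let $\X$ have dimension at most $d$, and let $T\ge d$. For every learner there are $L$-Lipschitz losses on which $\E[\Reg]\ge cL\gamma/\sqrt T$.
\end{theorem}

\begin{theorem}[Lower Bounds on Oracle Calls]\label{thm:calls}
Let $\X$ be the Euclidean ball of radius $2$ in $\R^d$, let $\rho(x,y)=\|x-y\|_2^\nu$ with $0<\nu\le1$, and let $L=1$. Consider a learner that accesses past losses only through point evaluations and oracle calls. Suppose it makes at most $N$ such queries in every run, where $N\ge\max\{T,d\}$ and $d\ge C\log N$. Suppose also that on every instance it makes at most $Q$ oracle calls in expectation, where $Q\ge1$ is an integer.
\begin{itemize}
\item[(i)] Let $\nu=1$ and $Q\le T/36$. Even if each call reveals all past losses completely, there are losses on which
\[
\E[\Reg]\ge c\min\left\{1,\frac d{Q\log N}\right\}.
\]
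\item[(ii)] Suppose the oracle only accepts objectives $\sum_{i<t}a_if_i(x)-\ip\sigma x$, with $a_i\in\R$ and $\sigma\in\R^d$. Then there are losses and an exact oracle for which
\[
\E[\Reg]\ge c\min\left\{1,\frac d{\min\{Q,T\}\log N}\right\}^{\nu/2}.
\]
\end{itemize}
\end{theorem}

In the setting of~\cite{SN}, $\rho$ is the $\ell_1$ distance and $\X$ has $\ell_\infty$ diameter $D_\infty$, so $\gamma\le Cd^{3/2}D_\infty$. Theorem~\ref{thm:main} thus recovers their rate with $O(\sqrt{dT}\log T)$ calls instead of $T$. It also replaces their error term $\alpha$ by one that vanishes as $T$ grows. For Euclidean losses it recovers the Gaussian width bound of~\cite{Hazan}, with the same saving in calls. For the unit $\ell_p$ ball with $p>2$, it improves the regret from $d^{1-1/p}T^{-1/2}$ to $d^{1/2}T^{-1/2}$.

To interpret Theorem~\ref{thm:calls}, take $N=\mathrm{poly}(T)$ and $C\log N\le d=o(T)$. For Lipschitz losses, regret $O(\sqrt{d/T})$ requires $\Omega(\sqrt{dT}/\log T)$ calls to any oracle, so Algorithm~\ref{alg} is within a factor $O(\log^2T)$ of optimal. With linear perturbations, it requires $\Omega(T/\log T)$ calls. For $\nu$-H\"older losses and $d$ of order $\log T$, linear perturbations cannot beat $T^{-\nu/2}$ with polynomially many queries, whereas Theorem~\ref{thm:main} gives $O(\sqrt{\log T/(\nu T)})$.

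Our bound on the number of calls is for oblivious adversaries only. If one instead redraws $g$ and predicts $\Or(H_t)$ in every round, the same proof gives regret $O(L\gamma/\sqrt T+\alpha)$. That bound transfers to non-oblivious adversaries by the reduction in~\cite[Appendix B]{SN}.

\section{Background}

We describe the closest earlier work and the ideas we take from it.

\paragraph{Lazy Online Learning.}
For linear losses, Kalai and Vempala~\cite{KV} reduce the number of oracle calls to order $\sqrt T$ by coupling the perturbations so that they absorb new losses. This requires the losses to lie in the span of the perturbation. Geulen, V\"ocking and Winkler~\cite{GVW} give a lazy version of exponential weights, and Altschuler and Talwar~\cite{AT} study regret under a switching budget. Lazy exponential weights on a fine net of $\X$ needs only $\tilde O(\sqrt{dT})$ samples, and an optimization oracle can produce each one if every net point is given its own Gumbel noise. That route uses objectives of exponential size, and its regret bound $LD\sqrt{d\log T/T}$ has an extra logarithm and ignores the shape of $\X$. Tradeoffs between regret and oracle calls in online classification are studied in~\cite{AHR}.

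\paragraph{Online Non-Convex Optimization.}
Hazan and Koren~\cite{HK} proved that an oracle for unperturbed sums of losses does not allow efficient learning. Our proof of Theorem~\ref{thm:calls} follows their strategy of hiding a sequence of good actions. Linear perturbations are analyzed in~\cite{AGH,SN,Hazan}, and Charikar, Pabbaraju and Tewari~\cite{CPT} make them adaptive to curvature, again with a call in every round. With computation set aside, regret exponents for Lipschitz losses on metric spaces are studied in~\cite{KSU}, and majorizing measures are used to bound sequential complexities in~\cite{BDR}.

\paragraph{Correlated Perturbations.}
Perturbing through features that separate the actions is an idea of Dud\'ik et al.~\cite{Dudik}. Gaussian process perturbations, and anti-concentration bounds for their minimizers, appear in~\cite{BDGR,BS,TN}. For finite action sets, Negrea, Terenin and Farina~\cite{NTF} show that a good covariance or embedding improves the regret of FTPL. Our Lemma~\ref{lem:iso} is a feature-space form of the argument in~\cite[Lemma 14.3]{Hazan}, which adds a small independent Gaussian to the perturbation. Section~\ref{sec:fourier} uses the random features of Rahimi and Recht~\cite{RR}. The new ingredients in our upper bound are the test in Algorithm~\ref{alg} and the roughness condition~\eqref{eq:rough}, which makes the test succeed at a constant-factor cost in regret.

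\section{Non-Convex Lazy FTPL}\label{sec:main}

This section proves Theorem~\ref{thm:main}. Call $\phi$ \emph{$(r,\delta)$-rough} if
\begin{equation}\label{eq:rough}
\|\phi(x)-\phi(y)\|_2\ge\max\left\{\rho(x,y),\ r^{2/3}\rho(x,y)^{1/3}\right\}\qquad\text{whenever }\rho(x,y)>\delta.
\end{equation}
The second term is the larger one when $\rho(x,y)\le r$. Put $W=w(\phi(\X))$ and $h_t=H_t-\inf H_t$. We measure the spread of the near-minimizers of $H_t$ by
\[
M_t(\lambda)=\sup_{x,y\in\X}\left\{\lambda\|\phi(x)-\phi(y)\|_2-h_t(x)-h_t(y)\right\}\ge0.
\]
This random variable depends on $g$ and the fixed losses, but not on the oracle's answers. We begin with a be-the-leader bound, proved in Appendix~\ref{app:btl}.

\begin{lemma}\label{lem:btl}
Let $\phi$ be $(r,\delta)$-rough, and let $S$ be the number of splits made by Algorithm~\ref{alg}. Then
\[
T\,\E[\Reg]\le\sum_{t=1}^T\E[M_t(L)]+sW+L\delta T+4\alpha\,\E[S+1].
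\]
\end{lemma}

It remains to control $M_t$ and $S$. Here is the idea. A split on an interval of length $n$ exhibits two points at some distance $\varepsilon$, both within about $nL\varepsilon$ of the minimum. If their features are $b$ apart, Lemma~\ref{lem:iso} bounds the probability of this by about $nL\varepsilon W/(sb^2)$. For linear features $b=\varepsilon$, and the bound blows up at small scales. Under~\eqref{eq:rough} it decays like $\varepsilon^{1/3}$, so we can sum over all scales. The exponent $1/3$ also keeps the total width of the fine scales bounded.

\begin{lemma}[Isolation]\label{lem:iso}
For every bounded $\phi$, every $t$ and every $\lambda>0$, we have $\E[M_t(\lambda)]\le\pi\lambda^2W/(2s)$.
\end{lemma}
\begin{proof}
Let $\Psi(v)=\E\sup_x\{v\ip g{\phi(x)}-\sum_{i<t}f_i(x)\}$. Subadditivity of the supremum gives $\Psi(v)-\Psi(s)\le(v-s)W$ for $v\ge s$. Let $g'$ be an independent copy of $g$ and put $\tau=\lambda\sqrt{\pi/2}$. Since $sg+\tau g'$ has the law of $\sqrt{s^2+\tau^2}\,g$,
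\begin{equation}\label{eq:heat}
\E\sup_z\left\{\tau\ip{g'}{\phi(z)}-h_t(z)\right\}=\Psi\big(\sqrt{s^2+\tau^2}\big)-\Psi(s)\le\frac{\tau^2W}{2s}=\frac{\pi\lambda^2W}{4s}.
\end{equation}
Now fix $g$ and two points $x,y$. Choose $z\in\{x,y\}$ to maximize $\ip{g'}{\phi(z)}$, breaking ties with a fair coin. Each point is chosen with probability $1/2$, and the expected maximum is $\|\phi(x)-\phi(y)\|_2/\sqrt{2\pi}$. Hence
\[
\E_{g'}\sup_z\left\{\tau\ip{g'}{\phi(z)}-h_t(z)\right\}\ge\tfrac12\left(\lambda\|\phi(x)-\phi(y)\|_2-h_t(x)-h_t(y)\right).
\]
Take the supremum over $x,y$, average over $g$, and compare with~\eqref{eq:heat}.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
If $\phi$ is $(r,\delta)$-rough, then $\E[S]\le36\pi\dfrac{LWT}{sr}\log_2T$.
\end{lemma}
\begin{proof}
Fix a dyadic interval with first round $t$ and length $n\ge2$, and put $u=2nL$. Suppose that \textsc{Play}$(t,n)$ is run and splits, with oracle answers $x,y$. Then $\rho(x,y)>\delta$ and $nL\rho(x,y)>3\alpha$. The two oracle guarantees give $h_t(x)\le\alpha$ and $h_t(y)\le h_t(x)+nL\rho(x,y)+\alpha$. Therefore
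\[
h_t(x)+h_t(y)\le nL\rho(x,y)+3\alpha\le u\rho(x,y).
\]
If $\rho(x,y)>r$, then~\eqref{eq:rough} gives $M_t(2u)\ge ur$. Otherwise $r8^{-k}<\rho(x,y)\le r8^{1-k}$ for some $k\ge1$. In that case $\|\phi(x)-\phi(y)\|_2\ge r2^{-k}$, and so
\[
M_t(16u4^{-k})\ge16ur8^{-k}-8ur8^{-k}=8ur8^{-k}.
\]
By Markov's inequality and Lemma~\ref{lem:iso}, the probability that this interval is split is at most
\[
\frac{\pi W}{2s}\left(\frac{(2u)^2}{ur}+\sum_{k\ge1}\frac{(16u4^{-k})^2}{8ur8^{-k}}\right)=\frac{\pi uW}{2sr}\Big(4+32\sum_{k\ge1}2^{-k}\Big)=\frac{36\pi nLW}{sr}.
\]
There are $T/n$ dyadic intervals of length $n$, and $\log_2T$ possible lengths.
\end{proof}

\begin{lemma}[Roughness]\label{lem:features}
Let $\X$ have dimension at most $d$, and let $r=\gamma/\sqrt d$. For every $\delta>0$ there is an $(r,\delta)$-rough feature map with $W\le C\gamma$.
\end{lemma}
\begin{proof}
Choose partitions $\mathcal A_n$ as in the definition of $\gamma$, with $\sup_x\sum_n2^{n/2}\diam A_n(x)\le2\gamma$. Cells of $\mathcal A_n$ then have diameter at most $2\gamma2^{-n/2}$. For a cell $A$ of a partition, let $e_A$ be the corresponding standard basis vector. We concatenate maps $\phi^0,\dots,\phi^K$, so that $W$ is at most the sum of their widths.

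Pick $n_1\ge1$ with $2\gamma2^{-n_1/2}\le\delta$, and set
\[
\phi^0(x)=\big(\diam A_{n-1}(x)\cdot e_{A_n(x)}\big)_{n=1}^{n_1}.
\]
If $\rho(x,y)>\delta$, there is a first $n\le n_1$ with $A_n(x)\ne A_n(y)$. Hence $\|\phi^0(x)-\phi^0(y)\|_2\ge\diam A_{n-1}(x)\ge\rho(x,y)$. Moreover, $\ip g{\phi^0(x)}\le2\gamma Z$ for all $x$, where $Z=\max_{n}\max_{A\in\mathcal A_n}2^{-(n-1)/2}|g_{n,A}|$. The union bound $\Pr(Z>v)\le2\sum_{n\ge1}2^{2^n}\exp(-v^22^{n-2})$ gives $\E Z\le C$. So $\phi^0$ has width at most $C\gamma$.

Next, let $n_0$ be the least integer with $2^{n_0}\ge4d$. The partition $\mathcal A_{n_0}$ has at most $2^{8d}$ cells, each of diameter at most $r$. Halving diameters $3k$ times gives a partition $\mathcal P_k$ with at most $2^{8d}9^{3dk}$ cells, each of diameter at most $r8^{-k}$. Let $K\ge1$ be the least integer with $r8^{-K}\le\delta$, and set
\[
\phi^k(x)=2r2^{-k}e_{P_k(x)},\qquad k=1,\dots,K.
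\]
If $\delta<\rho(x,y)\le r$, then
\begin{equation}\label{eq:scale}
r8^{-k}<\rho(x,y)\le r8^{1-k}\qquad\text{for some }k\in\{1,\dots,K\}.
\end{equation}
For this $k$ the two points lie in different cells of $\mathcal P_k$, so $\|\phi^k(x)-\phi^k(y)\|_2\ge2r2^{-k}\ge r^{2/3}\rho(x,y)^{1/3}$. This proves~\eqref{eq:rough}. Finally, the widths of $\phi^1,\dots,\phi^K$ sum to at most
\[
\sum_{k\ge1}2r2^{-k}\sqrt{2\log|\mathcal P_k|}\le Cr\sqrt d=C\gamma.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Suppose that, for some $\Gamma>0$,
\begin{equation}\label{eq:target}
\phi\text{ is $(r,\delta)$-rough with }r=\Gamma/\sqrt d\text{ and }\delta=\Gamma/\sqrt T,\qquad\text{and}\qquad W\le C\Gamma.
\end{equation}
Lemma~\ref{lem:features} supplies such a map with $\Gamma=\gamma$. With $s=L\sqrt T$, Lemma~\ref{lem:split} gives $\E[S]\le C\sqrt{dT}\log T$, and $S\le T-1$ always holds. The procedure \textsc{Play} is run $2S+1$ times, so the algorithm makes $4S+2$ oracle calls. By Lemmas~\ref{lem:btl} and~\ref{lem:iso},
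\[
T\,\E[\Reg]\le\frac{\pi L^2WT}{2s}+sW+L\delta T+4\alpha\,\E[S+1]\le CL\Gamma\sqrt T+C\alpha\min\{T,\sqrt{dT}\log T\}.
\]
Dividing by $T$ completes the proof.\qed

\section{Lazy FTPL with Fourier Features}\label{sec:fourier}

This section proves Theorem~\ref{thm:explicit} by verifying~\eqref{eq:target} for explicit maps. The standard Gaussian inequalities used here can be found in~\cite{Ver}. Draw independent $\omega_1,\dots,\omega_m\sim\mathcal N(0,I_d)$ and define
\[
\psi(u)=m^{-1/2}\big(\cos\ip{\omega_j}u,\ \sin\ip{\omega_j}u\big)_{j=1}^m.
\]
Note that $\|\psi(u)\|_2=1$ for every $u$.

\begin{lemma}\label{lem:fourier}
Let $m=\lceil C(d\log(2d)+\log T)\rceil$. With probability at least $1-1/T$, the map $\psi$ is $3$-Lipschitz in $\ell_2$, and $\|\psi(u)-\psi(v)\|_2\ge1/2$ whenever $1\le\|u-v\|_2\le9d$.
\end{lemma}
\begin{proof}
With $z=u-v$,
\[
\|\psi(u)-\psi(v)\|_2^2=\|\psi(z)-\psi(0)\|_2^2=\frac1m\sum_j2\big(1-\cos\ip{\omega_j}z\big)\le\frac1m\sum_j\ip{\omega_j}z^2.
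\]
Since $m\ge d$, the matrix with rows $\omega_j$ has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$. This gives the Lipschitz bound. For fixed $z$ with $\|z\|_2\ge1$, the terms $2(1-\cos\ip{\omega_j}z)$ lie in $[0,4]$ and have mean at least $2(1-e^{-1/2})>0.78$. By Hoeffding's inequality, $\|\psi(z)-\psi(0)\|_2\ge0.8$ except with probability $e^{-cm}$. Take a union bound over a $0.1$-net of $\{z:1\le\|z\|_2\le9d\}$ with at most $(181d)^d$ points. The Lipschitz bound extends the estimate to all such $z$, with $0.8-0.3$ in place of $0.8$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:explicit}.}
The event that Lemma~\ref{lem:fourier} fails contributes at most $LD/T\le CL\Gamma/T$ to the expected regret, and at most $4$ to the expected number of calls. So assume its conclusion. Take $r,\delta$ as in~\eqref{eq:target}, and let $K\ge1$ be the least integer with $r8^{-K}\le\delta$. Then $K=O(\log T)$, so the maps below have $O(d\log^2(dT))$ coordinates.

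In case (a), set
\[
\phi(x)=\Big(x,\ \big(4r2^{-k}\psi(8^kx/r)\big)_{k=1}^K\Big).
\]
The first component gives~\eqref{eq:rough} when $\rho(x,y)>r$. For $k$ as in~\eqref{eq:scale}, the two arguments of $\psi$ are at distance between $1$ and $8$. The features are then at least $2r2^{-k}\ge r^{2/3}\rho(x,y)^{1/3}$ apart, as required.

Since $w(\X)\le r\sqrt d$, Sudakov's inequality shows that $e^{Cd}$ balls of radius $r$ cover $\X$. Hence $e^{Cdk}$ unit balls cover $8^k\X/r$. On each unit ball, $\sup_u\ip g{\psi(u)}$ has mean at most $3\sqrt d$ by the Sudakov--Fernique inequality, and it is a $1$-Lipschitz function of $g$. By Gaussian concentration, its maximum over the balls has mean at most $C\sqrt{dk}$. Thus $W\le w(\X)+\sum_kCr2^{-k}\sqrt{dk}\le C\Gamma$.

In case (b) we have $r=D$. Let $b_k=d^{-1/p}D8^{-k}$, let $q_k(x)=\lfloor x/b_k\rfloor$ coordinatewise, and set
\[
\phi(x)=\big(4r2^{-k}\psi(q_k(x))\big)_{k=1}^K.
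\]
For $k$ as in~\eqref{eq:scale} we have $\|x-y\|_\infty>b_k$ and $\|x-y\|_1\le8db_k$. So $1\le\|q_k(x)-q_k(y)\|_2\le9d$, and~\eqref{eq:rough} follows as before. The grid cubes of side $b_k$ that meet $\X$ lie in an $\ell_1$ ball of radius $db_k(8^k+1)$. Comparing volumes, there are at most $(2e(8^k+1))^d$ of them. Thus $W\le\sum_kCr2^{-k}\sqrt{dk}\le C\Gamma$.

In both cases~\eqref{eq:target} holds, and the proof of Theorem~\ref{thm:main} applies.\qed

\section{Conclusion}

With a rough Gaussian perturbation, FTPL attains the minimax regret for Lipschitz losses on every bounded domain in every norm on $\R^d$, for $T\ge d$, and it needs only $O(\sqrt{dT}\log T)$ oracle calls. Linear perturbations cannot give this saving. A gap of $\log^2T$ remains between our upper and lower bounds on the number of calls. We also do not know whether efficiently computable features attain the rate $\gamma/\sqrt T$ for every domain and norm.

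\appendix

\section{Proof of Lemma~\ref{lem:btl}}\label{app:btl}

The algorithm partitions the rounds into $S+1$ blocks and predicts one point in each. Let $\mu_t=\inf H_t$. Consider a block with first round $t$, length $n$ and oracle answers $x,y$. For every $z$, the Lipschitz condition gives
\[
H_{t+n}(z)\ge\mu_t+h_t(z)+\sum_{i=t}^{t+n-1}f_i(x)-nL\rho(x,z).
\]
Taking the infimum over $z$,
\begin{equation}\label{eq:block}
\sum_{i=t}^{t+n-1}f_i(x)-(\mu_{t+n}-\mu_t)\le\sup_z\{nL\rho(x,z)-h_t(z)\}.
\end{equation}
If $n\ge2$, the block passed the test. By the approximate optimality of $y$, the right side of~\eqref{eq:block} is at most $nL\rho(x,y)-h_t(y)+\alpha\le nL\delta+4\alpha$. If $n=1$, use $\rho(x,z)\le\delta+\|\phi(x)-\phi(z)\|_2$ and $h_t(x)\le\alpha$. The right side is then at most $L\delta+\alpha+M_t(L)$. Summing over blocks and using $M_t(L)\ge0$,
\[
\sum_{t=1}^Tf_t(x_t)\le\mu_{T+1}-\mu_1+L\delta T+4\alpha(S+1)+\sum_{t=1}^TM_t(L).
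\]
To finish, note that $\E[-\mu_1]=sW$ and $\E[\mu_{T+1}]\le\inf_x\E[H_{T+1}(x)]=\inf_x\sum_tf_t(x)$.\qed

\section{Proof of Theorem~\ref{thm:regret}}

We use Talagrand's partitioning theorem~\cite[Theorem 2.9.1, with $r=16$]{Tal} in the following form. Let $\Lambda$ be a non-negative, non-decreasing function on the subsets of $\X$, and let $\kappa>0$. Suppose that
\begin{equation}\label{eq:growth}
\Lambda\Big(\bigcup_{i\le m}A_i\Big)\ge\kappa\Delta2^{n/2}+\min_{i\le m}\Lambda(A_i)
\end{equation}
whenever $n\ge1$, $m=2^{2^n}$, $\Delta>0$, the points $z_1,\dots,z_m$ have pairwise distances in $[\Delta,32\Delta]$, and each $A_i$ is a non-empty subset of the ball of radius $\Delta/8$ around $z_i$. Then $\gamma\le C(\Lambda(\X)/\kappa+D)$.

Set $\Lambda(\emptyset)=0$, and for non-empty $A$ define
\[
\Lambda(A)=\sup_P\ \E\sup_{x\in A}\sum_{t=1}^Tu_t(x).
\]
Here $P$ ranges over finitely supported laws on $1$-Lipschitz functions $u:\X\to\R$ that are invariant under $u\mapsto-u$, and $u_1,\dots,u_T$ are drawn independently from $P$. Against the losses $f_t=-Lu_t$, every learner has expected loss zero. It therefore suffices to show that $\Lambda(\X)\ge c\gamma\sqrt T$. Taking $u=\pm\rho(x_0,\cdot)$ for any $x_0$ gives $\Lambda(\X)\ge cD\sqrt T$. So it is enough to verify~\eqref{eq:growth} with $\kappa=c\sqrt T$.

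Let $P_1,\dots,P_m$ be laws as above. Independently draw $u^i\sim P_i$ and uniform signs $\xi^i$. Define $u$ on $\bigcup_iA_i$ by
\[
u(x)=u^i(x)-u^i(z_i)+\xi^i\Delta/4\qquad(x\in A_i).
\]
We have $|u|\le3\Delta/8$, and points in different sets $A_i$ are at least $3\Delta/4$ apart. Hence $u$ is $1$-Lipschitz. Extend it to $\X$ by
\[
x\mapsto\tfrac12\inf_y\{u(y)+\rho(x,y)\}+\tfrac12\sup_y\{u(y)-\rho(x,y)\},
\]
with $y$ ranging over $\bigcup_iA_i$. This preserves the Lipschitz constant and the symmetry of the law.

Take $T$ independent copies, and let $I$ be the first index that maximizes $\sum_t\xi^i_t$. Then $I$ is independent of the functions $u^i_t$, and $\E u_t^i(z_i)=0$. Restricting the supremum to $A_I$ and optimizing over the laws $P_i$ gives
\[
\Lambda\Big(\bigcup_iA_i\Big)\ge\frac\Delta4\,\E\max_{i\le m}\sum_{t=1}^T\xi_t^i+\min_i\Lambda(A_i).
\]
By the standard lower bound on binomial tails, the expected maximum is at least $c\min\{T,\sqrt{T\log m}\}$. Halving the diameter of $\{z_1,\dots,z_m\}$ six times leaves only singletons, so $\log m\le6d\log9\le14T$. The expected maximum is thus at least $c\sqrt T\,2^{n/2}$, which proves~\eqref{eq:growth}.\qed

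\section{Proof of Theorem~\ref{thm:calls}}

We construct random instances and bound the regret on average over them. The losses vanish outside small hidden wells. In part (ii) the wells lie on concentric spheres, so that earlier layers of wells screen later ones from linear perturbations. Since $N\ge d\ge C\log N$, we may assume that $N$ and $d$ exceed any fixed constant. A \emph{step} is a query or a prediction, so a run has at most $2N$ steps.

\paragraph{Construction.}
Let $\theta=N^{-8}$ and $k=\lfloor d/(20\log N)\rfloor\ge1$, so that $N^4\theta^{-k}\le2^d$. Fix a number of layers $J\le T$, and put $\varepsilon=\frac1{10}\lceil J/k\rceil^{-1/2}$. Let $U$ be a maximal $\varepsilon$-separated subset of the unit sphere. Then $|U|\le(3/\varepsilon)^d$.

Every cap of chordal radius $5\varepsilon$ contains at least $2^d$ points of $U$. Indeed, the caps of radius $\varepsilon$ around these points cover the concentric cap of radius $4\varepsilon$. A cap of radius $a$ has area proportional to $\int_0^av^{d-2}(1-v^2/4)^{(d-3)/2}\,dv$. So the number of points is at least $4^{d-1}(0.96)^{(d-3)/2}\ge2^d$.

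Write each $j\in\{1,\dots,J\}$ as $j=ik+l$ with $i\ge0$ and $1\le l\le k$, and set
\[
p_j=\theta^l,\qquad R_j=1-13\varepsilon^2i\in[1/2,1].
\]
Note that $\sum_jp_j\le N\theta\le1/2$. Independently give each $u\in U$ the label $j$ with probability $p_j$, and no label with the remaining probability. Let $U_j$ be the set of points labelled $j$. The \emph{wells of layer $j$} are the open balls of radius $\varepsilon/4$ around the points $R_ju$ with $u\in U_j$. The segments $\{Ru:1/2\le R\le1\}$, for $u\in U$, are at least $\varepsilon/2$ apart. So the wells are disjoint, and for each $x\in\X$ at most one $u\in U$ could produce a well containing $x$.

With $\eta=(\varepsilon/4)^\nu$, define
\[
F_j(x)=-\max_z\,\big(\eta-\|x-z\|_2^\nu\big)_+,
\]
where $z$ ranges over the centers of the wells in layers $j,\dots,J$, and an empty maximum is zero. Each $F_j$ is $1$-Lipschitz for $\rho$ and takes values in $[-\eta,0]$.

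Let $\mathcal G_j$ be the event that every open halfspace disjoint from $U_j$ contains fewer than $N^4/p_j$ points of $U$. By Sauer's lemma, halfspaces cut out at most $(|U|+1)^{d+1}\le e^{N^3}$ subsets of $U$. A subset with at least $N^4/p_j$ points misses $U_j$ with probability at most $e^{-N^4}$. Hence $\mathcal G=\bigcap_j\mathcal G_j$ has probability at least $1-N^{-2}$. Since $N^4/p_j\le2^d$, on $\mathcal G$ every $U_j$ is non-empty and satisfies
\begin{equation}\label{eq:cap}
\max_{u\in U_j}\ip\sigma u\ge\big(1-\tfrac{25}2\varepsilon^2\big)\|\sigma\|_2\qquad\text{for all }\sigma\in\R^d.
\end{equation}
Otherwise an open halfspace disjoint from $U_j$ would contain a cap of radius $5\varepsilon$. On $\mathcal G$, a center of layer $J$ has value $-\eta$ under every $F_j$. It serves as the comparator in both parts.

\paragraph{Part (i).}
Take $J=\min\{k,Q\}$, so that $p_j=\theta^j$ and $\eta=1/40$. Let $n=4\lceil8Q/J\rceil$. Then $Jn\le36Q\le T$, and $B=\lfloor T/(Jn)\rfloor$ is at least $T/(72Q)$. Form $J$ epochs, each consisting of $n$ blocks of $B$ rounds. In each epoch, independently, one uniformly random block is \emph{active}. The loss is $F_j$ throughout the active block of epoch $j$, and all other losses are zero. A query belongs to the block of the round about to be played.

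Say that $F_j$ is \emph{disclosed} at the first oracle call in its active block, or at the end of that block if there is no such call. Define an \emph{ideal run} in which evaluations of losses from epoch $j$ return zero until $F_j$ is disclosed, and all other answers are truthful. An \emph{accident} occurs if, in some epoch $j$ of the ideal run and before $F_j$ is disclosed, the learner evaluates or predicts a point where $F_j\ne0$. If there is no accident, the real and ideal runs coincide.

Let $V_j=\bigcup_{j'\ge j}U_{j'}$. Until $F_j$ is disclosed, the ideal run is determined by the learner's coins, the positions of the active blocks, and $V_1,\dots,V_{j-1}$. Given these, any fixed $u$ lies in $V_j$ with probability at most $2\theta$. A union bound over steps shows that an accident has probability at most $4N\theta\le N^{-2}$. In particular, the ideal run makes at most $Q+N\cdot N^{-2}\le2Q$ calls in expectation.

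Consider one of the first $3n/4$ blocks of an epoch. Condition on the coins, the labels, the active blocks of earlier epochs, and the event that no earlier block of this epoch is active. Whether the ideal run makes a call in this block is then determined, while the block is active with probability at most $4/n$. The active block falls in the last quarter of its epoch with probability $1/4$. So the expected number of active blocks containing a call is at most
\[
J/4+(4/n)\cdot2Q\le J/2.
\]
Barring an accident, the learner's loss is zero in all other blocks. Therefore
\[
T\,\E[\Reg]\ge JB\eta\big(1-N^{-2}-\tfrac12-N^{-2}\big)\ge cTJ/Q,
\]
which is the claim.

\paragraph{Part (ii).}
Take $J=\min\{T,4Q\}$ and $B=\lfloor T/J\rfloor$, so that $JB\ge T/2$. The loss is $F_j$ throughout the $j$th block of $B$ rounds, and zero in any remaining rounds. Layer $j$ is \emph{disclosed} at the first oracle call made after a round of block $j$ has been played, or at the end of block $j$, whichever comes first. Thus, at a call with exactly $j$ layers disclosed, all past non-zero losses are among $F_1,\dots,F_j$.

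Let $K_j$ be the union of the boundary of $\X$ and the closures of the wells in layers $1,\dots,j$. At a call with $j$ layers disclosed, the \emph{candidate} is the lexicographically first minimizer of the submitted objective over $K_j$. It depends only on the query and on $U_1,\dots,U_j$. The real oracle returns the candidate if it is a global minimizer, and the lexicographically first global minimizer otherwise. This oracle is exact.

In the \emph{ideal run}, each call returns the candidate, and evaluations are answered as if the undisclosed layers were empty. An \emph{accident} is either of the following events in the ideal run.
\begin{itemize}
\item[(1)] An evaluated or predicted point lies in an undisclosed well.
\item[(2)] At a call with vector $\sigma$ and $j\ge1$ layers disclosed, some $u\in U_{j'}$ with $j'>j$ and $R_{j'}=R_j$ satisfies $\ip\sigma u>\max_{u'\in U_j}\ip\sigma{u'}$.
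\end{itemize}

We claim that on $\mathcal G$, if there is no accident, every candidate is a global minimizer. A point outside all wells is no better than a boundary point maximizing $\ip\sigma\cdot$. This also settles the case $j=0$, where the objective is linear. For $j\ge1$, let $z$ be the center of an undisclosed well, and let $z'$ maximize $\ip\sigma\cdot$ among the centers of layer $j$. If $\|z\|_2=R_j$, then $\ip\sigma z\le\ip\sigma{z'}$ because (2) does not occur. If $\|z\|_2<R_j$, then~\eqref{eq:cap} gives
\[
\ip\sigma z\le(R_j-13\varepsilon^2)\|\sigma\|_2\le R_j\big(1-\tfrac{25}2\varepsilon^2\big)\|\sigma\|_2\le\ip\sigma{z'}.
\]
For $\|v\|_2<\varepsilon/4$, every past loss takes the same value at $z+v$ and at $z'+v$. So the point $z'+v\in K_j$ is at least as good as $z+v$, whatever the coefficients $a_i$ are. This proves the claim. Consequently, on $\mathcal G$ and without accidents, the real and ideal runs coincide.

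Next we bound the probability of an accident. Fix a step of the ideal run. The event that exactly $j$ layers are disclosed at this step, and the learner's action on that event, are determined by the coins and $U_1,\dots,U_j$. Given these, each point of $U$ has any particular label $j'>j$ with probability at most $2p_{j'}$. So (1) has conditional probability at most $2N\theta$. On $\mathcal G_j$, fewer than $N^4/p_j$ points of $U$ satisfy the inequality in (2), and the labels $j'>j$ with $R_{j'}=R_j$ have $\sum p_{j'}\le2\theta p_j$. So on $\mathcal G_j$, event (2) has conditional probability at most $4N^4\theta$. Summing over steps, the probability that $\mathcal G$ fails or an accident occurs is at most $N^{-2}+8N^{-3}\le2N^{-2}$.

Outside this event, the learner's loss in block $j$ is zero unless it calls the oracle between two rounds of that block. If $B=1$, this cannot happen. If $B\ge2$, then $J=4Q$, and it happens in at most $Q=J/4$ blocks in expectation. Therefore
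\[
T\,\E[\Reg]\ge JB\eta\big(1-N^{-2}-\tfrac14-2N^{-2}\big)\ge T\eta/4.
\]
The result follows because $\eta=40^{-\nu}\lceil J/k\rceil^{-\nu/2}\ge c\min\{1,k/J\}^{\nu/2}$.\qed

\end{document}
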